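# The Price of Repetitions in Inductive Inference Is Linear or an Integer Multiple of log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambainis et al. measured the complexity of inductive inference on the first $n$ distinct functions of a numbering. They constructed a class and a numbering for which it is linear. We fix an arbitrary recursively enumerable class and ask how difficult its numberings can make it for a strategy that receives a program of the numbering.

Very few answers are possible. The optimal number of prediction errors is either exactly $n-1$ for all $n$, or $r\log_2 n+O(1)$ for an integer $r$. The optimal number of mindchanges is $n-1$ in the first case and $\min(n-1,m)$, for an integer $m\ge r$, in the second. All such pairs $(r,m)$ occur. If $r\ge1$ and one predictor must serve all $n$, a Martin-Löf gap appears, of size $\log_2\log_2 n$ for every $r$. Intermediate growth rates become possible if the strategy may depend on the numbering noneffectively.

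## 1 Introduction

### 1.1 Logarithmic and linear bounds

Bārzdiņš and Freivalds [3] proved that the functions with the first $n$ indices in a numbering of total recursive functions can be predicted with $\log n+o(\log n)$ errors. The bounds valid for all $n$ differ from those valid for infinitely many $n$. The survey [6] connects this difference with Martin-Löf's oscillations of Kolmogorov complexity [12]. More general numberings were treated in [2]. Jain and Kinber [9] gave conditions under which mindchange bounds for indexed classes of languages can grow arbitrarily slowly.

Ambainis et al. [1] replaced the first $n$ indices by the first $n$ *distinct functions*. They found a class and a numbering on which every strategy needs $n-o(n)$ errors or mindchanges for infinitely many $n$. In their construction many indices follow one function and separate only after the strategy has committed itself. A related model without computability restrictions is prediction with branching experts [7].

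Yet every infinite recursively enumerable class of total recursive functions also has a numbering without repetitions, where the logarithmic bound applies. So repetitions are responsible for the linear bound. It is natural to ask how much harm they can do to a given class.

### 1.2 The worst numberings of a class

Fix a class $U$. Consider uniform strategies in the sense of [1], which receive a program of the numbering, and let the numbering range over all numberings of $U$. *Which functions of $n$ can be the optimal worst-case complexity?* The lower bounds for uniform strategies in [1] do not address this, because there the class is chosen after the strategies.

One might expect to obtain $\sqrt n$, $\log^2 n$ or $\frac32\log n$ by diagonalization. None of these occurs. For prediction the possibilities are exactly

$$O(1),\quad \log n+O(1),\quad 2\log n+O(1),\quad 3\log n+O(1),\quad\dots,\quad n-1 .$$

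In particular, saving one error over identification by enumeration, for one value of $n$, implies a logarithmic bound for all $n$. For Gödel numbers, and for indices in the given numbering, the complexity is either $n-1$ or bounded.

Section 3 gives examples, and Section 4 proves that there are no other growth rates. There the strategy may depend on $n$. Section 5 finds the cost of removing this dependence for prediction. Section 6 shows that uniformity is essential.

Several tools come from earlier work. The splitting of a bundle of indices is from [1]. Weighted voting is from [3, 11], and the dimension in Section 2 is Littlestone's [10] for a fixed order of arguments. Turning a small saving into a large one is reminiscent of Beigel's nonspeedup theorem [4]. The closest argument known to us is that of Delle Rose, Kozachinskiy and Steifer [5], who run an algorithm on all small trees to obtain a learner on a bounded domain. They also glue counterexamples together, as we do in Proposition 10. In our setting the trees are not given in advance, and their branching points have no computable bound.

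## 2 Technical Preliminaries

Logarithms are to base 2, and $\varphi$ is a Gödel numbering [13]. The *segment* $f^x=\langle f(0),\dots,f(x)\rangle$ is said to *end at* $x$. We write $\sigma v$ for the segment $\sigma$ followed by the value $v$. If $Z$ is a set of segments, $Z[\sigma]$ consists of its members that extend or equal $\sigma$.

Throughout, $U$ is an infinite recursively enumerable class of total recursive functions. A *numbering* of $U$ is a sequence $\tau_0,\tau_1,\dots$ listing exactly its members, such that $\tau_i(x)=\varphi_l(i,x)$ for some $l$. We call $l$ a *program* of $\tau$.

**Definition 1.** The *place* of $f\in U$ in $\tau$ is the number of distinct functions among $\tau_0,\dots,\tau_i$, where $i$ is the least index of $f$.

**Definition 2.** A *strategy* $G$ is a partial recursive function on segments. It *succeeds* on $(U,\tau)$ if, for every $f\in U$, all values $G(f^x)$ are defined and the condition for its type holds:

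1. NV (prediction): $G(f^{x-1})=f(x)$ for almost all $x$.
2. EX: $G(f^x)$ converges to a Gödel number of $f$.
3. IND: $G(f^x)$ converges to a $\tau$-index of $f$.

For NV, the strategy *pays* at $x\ge1$ if it makes an error, that is, $G(f^{x-1})\ne f(x)$. For the other types it pays if it makes a mindchange, that is, $G(f^{x-1})\ne G(f^x)$. For a type $I$, let $G^I_{U,\tau}(n)$ be the largest number of payments on a function of place at most $n$.

**Definition 3.** A *uniform strategy for $U$* is a partial recursive $F$ such that $F(l,\cdot)$ succeeds on $(U,\tau)$ whenever $l$ is a program of a numbering $\tau$ of $U$. Put

$$F^I_U(n)=\sup_l\,\big(F(l,\cdot)\big)^I_{U,\tau}(n),\qquad W^I_U(n)=\min_F F^I_U(n),$$

where $l$ ranges over those programs and $F$ over the uniform strategies of type $I$ for $U$.

These functions are nondecreasing. Identification by enumeration [8] follows the first function consistent with the input, and gives $W^I_U(n)\le n-1$.

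A *list* is a pair $(l,M)$, standing for the functions $\tau_0,\dots,\tau_M$ of a numbering of $U$. These functions and their segments are called *listed*. From $l$ and $n$ we can compute a list containing all functions of place at most $n$: search for $M$ such that $\tau_0^M,\dots,\tau_M^M$ include $n$ different segments. It suffices to describe a strategy on listed segments and to check its success on listed functions. Once the input ceases to be listed, it can switch to enumeration.

**Definition 4.** A *code* is a finite, linearly ordered set $C$ of nonempty binary words, none a prefix of another, with $\sum_{w\in C}2^{-|w|}=1$.

Segments $\sigma_w$ $(w\in C)$ ending at $t$ *realize* $C$ if every proper prefix $u$ of a word of $C$ has a point $x_u\in[1,t]$ with the following property. The segments $\sigma_w$ with $w$ extending $u$ agree below $x_u$. At $x_u$, those with $w$ extending $u0$ take one value, and those with $w$ extending $u1$ take another.

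Let $Z$ be a finite set of segments with the same end and the same value at 0. Its *dimension* $\dim Z$ is the largest $d$ such that some of its members realize $\{0,1\}^d$. A singleton has dimension 0, and the empty set has dimension $-1$.

**Lemma 5.**

1. *Suppose that the $\sigma_w$ realize $C$ and agree up to $s$. A predictor defined on all their initial segments makes, for some $w$, at least $|w|$ errors on $\sigma_w$ at points greater than $s$.*
2. *If $\dim Z\ge\max_{w\in C}|w|$, then some members of $Z$ realize $C$.*
3. *Suppose that $\sigma$ is a proper initial segment of a member of $Z$, and that $v^*$ maximizes $\dim Z[\sigma v]$. Then $\dim Z[\sigma v]<\dim Z[\sigma]$ for all $v\ne v^*$.*

*Proof.* For 1, start with the empty word $u$. The prediction at $x_u$ is wrong for $u0$ or for $u1$. Pass to that word and repeat. For 2, pad the words of $C$ with zeros to length $\dim Z$. For 3, if both $Z[\sigma v]$ and $Z[\sigma v^*]$ had dimension $d=\dim Z[\sigma]$, their union would have dimension at least $d+1$. □

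## 3 Logarithmic Lower Bounds

**Theorem 6.** *For all integers $0\le r\le m$ there is a class $U$ with*

$$W^{EX}_U(n)=\min(n-1,m),\qquad W^{NV}_U(n)=r\log n+O(1).$$

*Proof.* Call the intervals $[2^k,2^{k+1})$ *blocks*. Let $U$ consist of the functions $f$ such that $f(0)$ is arbitrary, the other values are 0 or 1, and $\{x\ge1: f(x)=1\}$ can be covered by $r$ blocks and $m-r$ further points.

For identification, conjecture the segment read so far followed by zeros, and update only at the end of a block containing a one. This takes at most $m$ mindchanges.

For prediction, use a list containing the functions of place at most $n$. Predict 0 until $m+1$ ones have appeared in the current block. Then take the first $n$ distinct listed continuations to the end of the block, and follow the plurality of those still consistent (or predict 0 if none is). Each error at least halves their number. Voting is needed in at most $r$ blocks. Hence there are at most $m(m+1)+r\log n$ errors on a function of place at most $n$.

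The lower bounds use a variant of the subroutine in [1, Theorem 12]. Its inputs are a strategy $G$ of a given type and numbers $q,d\ge1$. It defines one function for each tuple $(w_1,\dots,w_q)$ of words in $\{0,1\}^d$, one argument per stage. All functions are initially *active*, and all values not mentioned below are 0.

In round $j=1,\dots,q$, choose a block of length at least $d$ beyond all arguments used so far. Each active function writes its word $w_j$ at the beginning of this block. Wait until $G$ is seen to pay $d$ times on the defined part of an active function, at points from the beginning of the block onwards. Only the active functions with the same $w_j$ as that function remain active.

This produces at most $1+q(2^d-1)$ distinct functions. If $G$ successfully predicts them, every round ends by Lemma 5. If $d=1$ and $G$ identifies their Gödel numbers, every round also ends, since one hypothesis cannot be correct for two functions. In either case $G$ pays $qd$ times on one function.

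Let $F$ be a uniform strategy for $U$. By the recursion theorem there is a program $p$ of the sequence consisting of the output of the subroutine for $G=F(p,\cdot)$, followed by a fixed numbering of $U$. This is a numbering of $U$ if $q=r$, and also if $d=1$ and $q\le m$. Therefore $W^{EX}_U(q+1)\ge q$ for $q\le m$, and $W^{NV}_U(r2^d)\ge rd$ if $r\ge1$. □

The same argument gives $W^{NV}_U(n)=W^{EX}_U(n)=n-1$ for the class of all 0-1 valued functions with finitely many ones.

## 4 Improved Inference Algorithms

Every class behaves like one of these examples.

**Theorem 7.** *For every class $U$, exactly one of the following holds.*

1. *$W^{NV}_U(n)=W^{EX}_U(n)=n-1$ for all $n$.*
2. *There are integers $0\le r\le m$ such that $W^{EX}_U(n)=\min(n-1,m)$ for all $n$, and $W^{NV}_U(n)=r\log n+O(1)$.*

*Proof.* We shall extract a substitute for the blocks of Theorem 6 from the running times of a good strategy. First we describe the attacks that such a strategy withstands.

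**Definition 8.** A *plan of length $q\ge1$* is a finite tree of *positions*. The empty sequence is a position. Each position $\pi$ of length less than $q$ has a code $C(\pi)$, and its successors are the sequences $\pi w$ with $w\in C(\pi)$. Positions of length $q$ are *plays*. For a play $\lambda=(w_1,\dots,w_q)$ put

$$\operatorname{cost}(\lambda)=\sum_j|w_j|,\qquad \operatorname{size}(\lambda)=1+\sum_j\big(\operatorname{ord}(w_j)-1\big),$$

where $\operatorname{ord}(w_j)\ge1$ is the ordinal number of $w_j$ in its code. Let $P(q,d)$ be the plan of length $q$ all of whose codes are $\{0,1\}^d$.

A uniform strategy $F$ of type $I$ *beats* a plan if $F^I_U(\operatorname{size}(\lambda))<\operatorname{cost}(\lambda)$ for every play $\lambda$. A plan is *beaten* if a uniform NV-strategy beats it, or if it has the form $P(q,1)$ and a uniform EX-strategy beats it.

Plays of $P(q,d)$ have cost $qd$ and size at most $1+q(2^d-1)$. So if $P(q,1)$ is not beaten, then

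$$W^{NV}_U(q+1)=W^{EX}_U(q+1)=q.$$

If this is so for every $q$, we have case 1.

Otherwise, let $m$ be least such that $P(m+1,1)$ is beaten. Let $r$ be least such that some plan of length $r+1$ is beaten. Then $r\le m$ and $W^{EX}_U(n)\ge\min(n-1,m)$. If $r\ge1$, no plan $P(r,d)$ is beaten, and so

$$W^{NV}_U(n)\ge r\lfloor\log(n/r)\rfloor\qquad(n\ge2r).$$

It remains to prove the upper bounds.

**Lemma 9.** *Fix a beaten plan of length $q$ whose code words have length at most $D$. For every list there is a set of* quiet *numbers, decidable uniformly in the list, which contains 0 and all sufficiently large numbers and has the following property.*

*Let $0=t_0<t_1<\cdots$ be quiet. From the list, $t_0,\dots,t_{k+1}$, and a listed segment $\sigma$ ending at $t_k$, one can compute a set $S(\sigma)$ of listed extensions of $\sigma$ ending at $t_{k+1}$, such that:*

1. *$\dim S(\sigma)<D$;*
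2. *for every listed $f$, there are at most $q-1$ numbers $k$ with $f^{t_{k+1}}\notin S(f^{t_k})$.*

*Proof.* Let $F$ witness that the plan is beaten, and let $(l,M)$ be the list. For every map $a$ from the plays to $\{0,\dots,M\}$ we run an *experiment*, which builds a numbering $\rho$. This numbering begins with one function $\rho_\lambda$ for each play $\lambda$, in the lexicographic order induced by the orders of the codes. It continues with $\tau_0,\tau_1,\dots$. By the recursion theorem with parameters, the experiment may use a program $p$ of $\rho$, computable from $l$ and $a$.

Each $\rho_\lambda$ has a *source*, initially $\tau_{a(\lambda)}$. The experiment has a current position, initially empty. Stage $x=0,1,\dots$ is as follows.

1. Set each $\rho_\lambda(x)$ equal to the value of its source at $x$.
2. Let $\pi$ be the current position, entered at stage $s$ (with $s=0$ for the empty position). The experiment is *ready* if $\pi$ is not a play and the following holds. For each $w\in C(\pi)$, the functions $\tau_{a(\lambda)}$ with $\lambda$ extending $\pi w$ have a common segment $\sigma_w$ ending at $x$, and these segments realize $C(\pi)$.
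3. If the experiment is ready, run $F(p,\cdot)$ for $x$ steps on each initial segment of each $\sigma_w$. If this reveals, for some $w$, at least $|w|$ payments on $\sigma_w$ at points greater than $s$, take the first such $w$ and *move* to $\pi w$. In that case, for each other $v\in C(\pi)$, give all plays extending $\pi v$ the source of the first of them.

A source changes at most once, and the new source agrees with the values already written. Hence $\rho$ is a numbering of $U$, and $F(p,\cdot)$ succeeds on it.

No experiment reaches a play. For suppose that it reaches $\lambda=(w_1,\dots,w_q)$. Then $F(p,\cdot)$ pays at least $\operatorname{cost}(\lambda)$ times on $\rho_\lambda$. Every earlier play extends some position $(w_1,\dots,w_{j-1},v)$ with $v$ preceding $w_j$, and all plays extending this position give the same function. So the place of $\rho_\lambda$ is at most $\operatorname{size}(\lambda)$. This contradicts the choice of $F$.

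Call $x$ *quiet* if every experiment that is ready at stage $x$ also moves at stage $x$. This is decidable, because there are finitely many experiments. At stage 0 none is ready.

We claim that none is ready at any large stage. Take $x$ beyond all moves, and so large that distinct listed functions have distinct segments ending at $x$. Suppose that an experiment is ready at $x$. Then each $\sigma_w$ belongs to a single listed function $g_w$, so the experiment stays ready forever. The functions $g_w$ agree up to $s$. If $F$ predicts, Lemma 5 provides the payments sought in step 3. If $F$ identifies Gödel numbers, the code is $\{0,1\}$. The hypothesis on $g_0^s=g_1^s$ is wrong for one of the two functions, so it is later changed on that function. In both cases another move occurs, a contradiction. Thus all large numbers are quiet.

Say that a listed segment $\sigma$ ending at $t$ *holds* a position $\pi$ if the following is true. Every map from the plays extending $\pi$ to $\{i\le M:\tau_i^t=\sigma\}$ extends to a map $a$ whose experiment is at $\pi$ after stage $t$. This relation is decidable, and no play is ever held. Observe also:

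$(*)$ An experiment at $\pi$ cannot move at stage $x$ if all functions $\tau_{a(\lambda)}$ with $\lambda$ extending $\pi$ agree up to $x$.

By $(*)$, every listed segment holds the empty position, and a position held by $\sigma$ is held by all listed extensions of $\sigma$.

**Proposition 10.** *Suppose that $\sigma$ holds $\pi$. Let $\sigma_w$ $(w\in C(\pi))$ be listed extensions of $\sigma$ that end at a quiet number and realize $C(\pi)$. Then $\sigma_w$ holds $\pi w$ for some $w$.*

*Proof.* Let $\sigma$ end at $t$ and the $\sigma_w$ at $t'>t$. Suppose that for each $w$ a map $b_w$ witnesses that $\sigma_w$ does not hold $\pi w$. The union of the $b_w$ maps the plays extending $\pi$ to indices consistent with $\sigma$. It therefore extends to a map $a$ whose experiment is at $\pi$ after stage $t$.

If this experiment does not move earlier, it is ready at the quiet stage $t'$ and moves then. So it enters some position $\pi w$ by stage $t'$. By $(*)$ it is still there after stage $t'$. Since $a$ extends $b_w$, this contradicts the choice of $b_w$. □

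We now assign a position $\pi(\sigma)$ to each listed $\sigma$ ending at some $t_k$. For $k=0$ it is empty. Let $\sigma'$ be a listed extension of $\sigma$ ending at $t_{k+1}$. If $\sigma'$ holds a successor of $\pi(\sigma)$, let $\pi(\sigma')$ be the first such successor. Otherwise let $\pi(\sigma')=\pi(\sigma)$, and put $\sigma'$ into $S(\sigma)$.

By induction $\sigma$ holds $\pi(\sigma)$, so $\pi(\sigma)$ is never a play. Along a listed function the position therefore advances at most $q-1$ times. This proves part 2. By Proposition 10, no members of $S(\sigma)$ realize $C(\pi(\sigma))$. Part 1 now follows from Lemma 5. □

*Gödel numbers.* Take a list containing the functions of place at most $n$. Apply Lemma 9 to $P(m+1,1)$, with $t_0,t_1,\dots$ enumerating the quiet numbers. Here $D=1$, so each $S(\sigma)$ has at most one member.

Let $e(\sigma)$ be a program that extends $\sigma$ to the member $\sigma'$ of $S(\sigma)$, then to the member of $S(\sigma')$, and so on for as long as these exist. Our strategy first outputs $e(f^0)$. At $t_{k+1}$ it switches to $e(f^{t_{k+1}})$ if $f^{t_{k+1}}\notin S(f^{t_k})$, and it makes no other changes. On a listed $f$ it makes at most $m$ mindchanges, and its last program computes $f$. Thus $W^{EX}_U(n)\le m$.

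*Prediction.* We apply Lemma 9 twice. One application bounds the number of intervals $(t_k,t_{k+1}]$ in which we err at all. The other bounds the number in which we err many times. We express the outcome by weights, which will be used again in Section 5.

**Lemma 11.** *There is a constant $c$ with the following property. Given a list, one can effectively* mark *some listed segments. Given also $n\ge1$, one can compute rational weights $\Phi_n(\sigma)\in[0,1]$, equal to 0 on unlisted segments, such that:*

1. *every function has at most $c$ marked segments;*
2. *$\Phi_n(\sigma v)\le\Phi_n(\sigma)$ for all $v$, and the sum of $\Phi_n(\sigma v)$ over the unmarked $\sigma v$ is at most $\Phi_n(\sigma)$;*
3. *$\Phi_n(f^x)\ge n^{-r}$ for all $x$, if $f$ is listed and has place at most $n$.*

*Proof.* Consider $P(m+1,1)$ and a beaten plan of length $r+1$ with words of length at most $D$. Let $t_0,t_1,\dots$ enumerate the numbers quiet for both. Lemma 9 gives sets $S(\sigma)$ for the first plan and $S'(\sigma)$ for the second.

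Listed segments ending at 0 get weight 1. Let $\sigma$ be listed and end at $t_k$. Write $S=S(\sigma)$, $S'=S'(\sigma)$ and $T=S\cup S'$. Let $R$ consist of the first $n$ distinct extensions of $\sigma$ among $\tau_0^{t_{k+1}},\dots,\tau_M^{t_{k+1}}$, or all of them if there are fewer. For a proper extension $\alpha$ of $\sigma$ ending at or before $t_{k+1}$, put

$$\Phi_n(\alpha)=\begin{cases}\Phi_n(\sigma)&\text{if }T[\alpha]\ne\emptyset,\\[2pt] \Phi_n(\sigma)\cdot\operatorname{card}(R[\alpha])/n&\text{otherwise.}\end{cases}$$

Suppose that $\alpha$ extends or equals $\sigma$, ends before $t_{k+1}$, and has $T[\alpha]\ne\emptyset$. If $S[\alpha]\ne\emptyset$, let $v^*$ be the next value of the only member of $S$. Otherwise let $v^*$ maximize $\dim S'[\alpha v]$. Mark all listed $\alpha v$ with $v\ne v^*$. Nothing else is marked, so the marks do not depend on $n$.

For part 1, let $f$ be listed. If $f^{t_{k+1}}\in S$, then $f$ receives no mark in $(t_k,t_{k+1}]$. There are at most $m$ other intervals. In each, $f$ receives at most one mark on leaving $S$. By Lemma 5, every further mark lowers the dimension of the part of $S'$ consistent with the input. This dimension lies between $-1$ and $D-1$. So $c=m(D+1)$ suffices. The bound also holds for an unlisted function, since its listed segments all belong to one listed function.

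For part 2, suppose first that $T[\alpha]\ne\emptyset$. Then $\Phi_n(\alpha)=\Phi_n(\sigma)$ bounds the weight of every $\alpha v$, and at most one listed $\alpha v$ is unmarked. If $T[\alpha]=\emptyset$, then

$$\sum_v\Phi_n(\alpha v)=\Phi_n(\sigma)\operatorname{card}(R[\alpha])/n\le\Phi_n(\alpha).$$

For part 3, a listed function of place at most $n$ always has $f^{t_{k+1}}\in R$. Over the interval $(t_k,t_{k+1}]$ its weight is unchanged if $f^{t_{k+1}}\in T$, and is divided by $n$ otherwise. Since $S'\subseteq T$, the latter happens at most $r$ times. □

Take a list containing the functions of place at most $n$. On a listed input $\sigma$, give each listed $\sigma v$ the vote $\Phi_n(\sigma v)$ if it is unmarked, and the vote 0 if it is marked. Among the listed extensions, predict one with the largest vote. This succeeds on every listed function, since eventually only one listed extension remains.

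An error at an unmarked segment at least halves the weight. By Lemma 11 there are at most $c+r\log n$ errors on a function of place at most $n$. This completes the proof of Theorem 7. □

For indices in the given numbering there is a similar dichotomy.

**Theorem 12.** *If $W^{IND}_U(q+1)<q$ for some $q$, then $W^{IND}_U(n)\le q$ for all $n$. Hence $W^{IND}_U$ either is bounded or equals $n-1$ everywhere.*

*Proof.* Let $F^{IND}_U(q+1)<q$, and take a list containing the functions of place at most $n$. Say that $g$ *leaves* $f$ at $x\ge1$ if $x$ is the first point where they differ.

For each $i\le M$ we run an experiment for $f=\tau_i$. It builds a numbering $\rho$ with a known program $p$, copying values from sources as in Lemma 9. Initially $\rho_0,\dots,\rho_q$ have source $f$. The subsequent sources are $q+1$ copies of each of $\tau_0,\tau_1,\dots$. Stage $x$ is as follows.

1. If the experiment has a *target* $h$, and a listed $g$ leaves $f$ at $x$, declare $h$ *spoiled* and drop the target. If moreover $\rho_h^{x-1}=f^{x-1}$, make $g$ the source of $\rho_h$.
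2. Copy the values at $x$ from the sources.
3. If there is no target and fewer than $q$ indices are spoiled, run $F(p,f^y)$ for $x$ steps for each $y\le x$. If an unspoiled index is output, make the first such index the target.

At most $q$ sources change, so $\rho$ is a numbering of $U$. One of $\rho_0,\dots,\rho_q$ equals $f$, so $f$ has place at most $q+1$. A spoiled index is never an index of $f$.

If $q$ indices were spoiled, $F(p,\cdot)$ would output $q$ different wrong hypotheses on $f$ as well as a correct one. This would take $q$ mindchanges. Hence at most $q-1$ indices are spoiled. Since the final hypothesis is never spoiled, the experiment has a target at the end of every large stage.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the positive stages at whose end all experiments have targets. If $k\ge1$ and a listed function leaves $f$ in $(t_k,t_{k+1}]$, the experiment for $f$ spoils an index in that interval. Including $k=0$, there are at most $q$ intervals in which a listed function leaves $f$.

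On a listed $f^x$ with $t_k\le x<t_{k+1}$, output the least index consistent with $f^{t_k}$. This identifies every listed function with at most $q$ mindchanges. □

## 5 One Strategy for All Initial Segments

The predictor of Theorem 7 knows $n$. The cost of not knowing it is governed by the convergence of a series, as in Martin-Löf's theorem and in the classical bounds for indices [6].

**Theorem 13.** *Let $U$ and $r$ be as in case 2 of Theorem 7, and let $b:\mathbb N\to\mathbb N$.*

1. *If $r\ge1$ and $\sum_k2^{-b(k)}$ diverges, every uniform predictor $F$ for $U$ has $F^{NV}_U(2^k)\ge rk+b(k)$ for infinitely many $k$.*
2. *If $b$ is recursive and $\sum_k2^{-b(k)}$ converges to a recursive real, some uniform predictor $F$ for $U$ has $F^{NV}_U(2^k)\le rk+b(k)+O(1)$ for all $k$.*

*Proof.* 1. Suppose that $F^{NV}_U(2^k)<rk+b(k)$ for all $k\ge k_0$. Choose $h$ with $2^h\ge r+1$. We may assume $k_0>h$. For each $k\ge k_0$, request $2^{k-h}$ words *of level $k$*, each of length

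$$L_k=k+(r-1)h+b(k).$$

The sum of $2^{-\text{length}}$ over the requests is $2^{-rh}\sum_{k\ge k_0}2^{-b(k)}=\infty$. Accept requests in order of nondecreasing length until the sum first reaches 1. It is then exactly 1, because just before a request of length $L$ is accepted the sum is a multiple of $2^{-L}$. By Kraft's inequality there is a code with the accepted lengths. Order it by level.

Form a plan of length $r$ that begins with this code. After a word of level $k$, let the remaining $r-1$ codes be $\{0,1\}^{k-h}$. A play beginning at level $k$ has cost

$$L_k+(r-1)(k-h)=rk+b(k)$$

and size at most $2^{k-h+1}+(r-1)2^{k-h}\le2^k$. So $F$ beats a plan of length $r$, contrary to the definition of $r$.

2\. Let $c$ be the constant of Lemma 11. Divide $\mathbb N$ effectively into consecutive finite nonempty intervals $K_0,K_1,\dots$ such that

$$\sum_{k\in K_j}2^{-b(k)}\le2^{-(c+2)j}\qquad(j\ge1).$$

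For each $j$, apply Lemma 11 to a list containing the functions of place at most $2^{\max K_j}$. Let $\Phi^j_n$ be its weights. Let $\mu_j(\sigma)\le c$ count its marks on the initial segments of $\sigma$, including $\sigma$. Put

$$\Psi_j(\sigma)=2^{j(c-\mu_j(\sigma))}\sum_{k\in K_j}2^{-b(k)}\Phi^j_{2^k}(\sigma),\qquad \Psi=\sum_j\Psi_j .$$

Then $\Psi_j\le4^{-j}$ for $j\ge1$, so $\Psi$ is bounded by a constant $B$ independent of the numbering. Also, $\Psi$ never increases along a function. If $f$ has place at most $2^k$, then

$$\Psi(f^x)\ge2^{-rk-b(k)}\quad\text{for all }x.\tag{1}$$

Suppose that our strategy has made $e$ errors on $\sigma$. The vote for $v$ is the sum of $\Psi_j(\sigma v)$ over those $j\le e$ whose list does not mark $\sigma v$. The finitely many positive votes can be computed. Predict a value with the largest vote.

The votes total at most $\Psi(\sigma)$. Suppose that the prediction is wrong and the true value is $v$. Let $X$ be the set of $j\le e$ whose list marks $\sigma v$. Then

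$$\Psi(\sigma v)\le\tfrac12\Psi(\sigma)+\sum_{j\in X}2^{-j}\Psi(\sigma)+4^{-e}.$$

Thus an error changes the quantity $A=2^e\Psi$ to at most

$$A\prod_{j\in X}(1+2^{1-j})+2^{1-e},$$

while a correct prediction does not increase it. Each $j$ belongs to $X$ at most $c$ times. Hence at all times

$$2^e\Psi\le(B+4)\prod_{j\ge0}(1+2^{1-j})^c<\infty .$$

Together with (1), this gives $e\le rk+b(k)+O(1)$. In particular, the strategy succeeds on all of $U$. □

**Corollary 14.** *Let $r\ge1$. The best bound that one uniform predictor attains for all $n$ is*

$$r\log n+(1+o(1))\log\log n.$$

*For every unbounded nondecreasing recursive $g$, some uniform predictor attains $r\log n+g(n)$ for infinitely many $n$.*

*Proof.* For large $k$, take $b(k)=\lceil\log k\rceil$ in part 1 and $b(k)=\lceil\log k+2\log\log k\rceil$ in part 2. For the last claim, compute $k_1<k_2<\cdots$ with $g(2^{k_i})\ge2i$. Apply part 2 with $b(k_i)=i$, and $b(k)=k$ elsewhere. □

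## 6 Lower Bounds for Nonuniform Strategies

Our upper bounds remain true if a strategy is chosen separately for each numbering. The gap between logarithmic and linear complexity does not.

**Theorem 15.** *There is a class $U$ such that:*

1. *for every numbering $\rho$ of $U$, some successful predictor $G$ has $G^{NV}_{U,\rho}(n)\le\sqrt n+O(1)$ for all $n$;*
2. *for one numbering $\tau$ of $U$, every successful predictor $G$ has $G^{NV}_{U,\tau}(n)\ge\sqrt{n/\log n}$ for infinitely many $n$.*

*Proof.* Let $G_0,G_1,\dots$ effectively list all strategies, each infinitely often. Call $f(0)$ the *label* of $f$. We build $\tau$ in consecutive finite portions, and let $U$ be the class it enumerates.

For portion $j$, choose $q_j\ge2^{j+2}$ greater than the number of indices in earlier portions. Choose a set $I_j$ of $jq_j^2+1$ new labels. For each label in increasing order, the portion contains $2^{q_j}$ functions with that label.

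We *cancel* $z\in I_j$ on discovering $l<j$ and $i$ such that $\varphi_l(0,0),\dots,\varphi_l(i,0)$ are all defined, take at most $q_j^2$ different values, and include $z$. Each $l$ cancels at most $q_j^2$ labels, so some label of $I_j$ survives.

While $z$ is the largest uncancelled label of $I_j$, its functions execute the subroutine of Theorem 6 against the predictor $G_j$, with $q=q_j$ and $d=1$. At all other stages they are extended by zeros. Thus each label of $I_j$ belongs to at most $q_j+1$ distinct functions.

For part 2, let $G_j$ succeed, and let $z$ be the largest surviving label of $I_j$. Then $G_j$ makes $q_j$ errors on a function with label $z$. Each smaller label of $I_j$ belongs to just one function, since its subroutine never starts. So the place of the difficult function is at most $n=(j+2)q_j^2$. As $j+2\le\log n$, we have $q_j\ge\sqrt{n/\log n}$.

For part 1, let $l$ be a program of $\rho$. On reading $f(0)=z\in I_j$, find the first $\rho_i$ with label $z$. Let $\nu$ be the number of different labels among $\rho_0,\dots,\rho_i$. The place of $f$ is at least $\nu$.

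If $j\le l$ or $\nu>q_j^2$, predict by enumeration. This makes at most $q_j$ errors, which is bounded by a constant in the first case and by $\sqrt\nu$ in the second.

Otherwise $z$ will be cancelled. Simulate the construction until this happens, after which all functions with label $z$ are known. If their subroutine never started, they are all equal. If it did, follow a function that was active when it stopped. After one error, only one function with label $z$ remains consistent, and we follow that one. □

By Theorem 13, this class falls under case 1 of Theorem 7. Its uniform complexity is therefore exactly $n-1$, although each of its numberings can be predicted with $\sqrt n+O(1)$ errors. We do not know a description of all growth rates possible in the nonuniform setting.
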